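# Undiscounted Reinforcement Learning with Dynamic Boltzmann Softmax Updates: A Depth Threshold and Efficiency by Reheating

Claude

*Autonomous unpublished manuscript*

## Abstract

Many reinforcement learning tasks have no discount factor. Their Bellman equation can have a continuum of solutions, and Q-learning can settle on a wrong one. In this paper, we show that the dynamic Boltzmann softmax (DBS) operator acts on these solutions as simulated annealing acts on local minima. Each wrong solution has a depth, and each temperature schedule has a critical depth. Under a monotone or slowly varying schedule, DBS Q-learning converges almost surely and avoids every shallower wrong solution, while every deeper one is stable. This yields necessary and sufficient conditions on the schedule. Finally, we give a single reheating schedule that makes averaged DBS Q-learning asymptotically normal at rate $T^{-1/2}$, even with zero-reward cycles and tied actions. Its covariance is the Cramér–Rao bound wherever the optimal value is differentiable. With the same step sizes, no monotone schedule and no sequence of non-expansions attains this rate in every MDP.

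## 1 Introduction

Reinforcement learning is often applied to tasks that ask only whether a goal is reached, such as winning a game or satisfying a specification. The natural objective for these tasks is the undiscounted total reward.

The theory of value estimation relies on two properties that such tasks lack. Classical convergence proofs for Q-learning need the Bellman equation to have a single solution (Tsitsiklis, 1994; Yu and Bertsekas, 2013). Central limit theorems also need a unique optimal policy or a similar condition (Li et al., 2023; Rubtsov et al., 2026; Wang, 2026). Both properties fail once the agent can move in a cycle at no cost. An overestimate on the cycle confirms itself, because the max operator ignores the actions that lead out. Moreover, staying on the cycle ties with the best way out, whatever the transition probabilities are.

The Boltzmann softmax operator gives weight to every action. It is not a non-expansion, which is usually regarded as a defect (Littman and Szepesvári, 1996; Asadi and Littman, 2017). Pan et al. (2019) introduced the DBS operator, whose inverse temperature $\beta_t$ varies with time, and proved convergence in discounted problems whenever $\beta_t\to\infty$. This guarantee treats all such schedules alike, and the max operator has it too. It leaves open which schedule to use, and what can be learned with DBS that cannot be learned with max.

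We answer both questions for finite MDPs. Our contributions are the following.

- Firstly, we find the depth threshold that separates the wrong solutions DBS Q-learning escapes from those that can hold it. With step sizes $t^{-\kappa}$, $2/3<\kappa<1$, the schedule $\beta_t=c\log(t+1)$ solves every goal-reaching problem if and only if $c\le1-\kappa$. The max operator and all schedules $t^p$ fail.
- Secondly, we give a schedule that uses no knowledge of the MDP and yields an optimal limiting policy, a central limit theorem and confidence intervals. It needs neither a discount nor a unique optimal policy.
- Thirdly, we prove that this rate requires both a non-monotone schedule and an operator that violates non-expansion.

## 2 Preliminaries

An MDP has a finite set $\mathcal S$ of non-terminal states, finitely many terminal states of value zero, a finite action set $\mathcal A$, and a discount $\gamma\in(0,1]$. Let $\mathcal X=\mathcal S\times\mathcal A$ and $n=|\mathcal X|$. The pair $x$ leads to $s'$ with probability $p(s'|x)$ and pays $r(x,s')$, with mean $\bar r(x)$.

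Put $P(x,s)=\gamma p(s|x)$ for $s\in\mathcal S$. A row of $P$ is *deficient* if its sum is less than one. A *table* is a vector in $\mathbb R^{\mathcal X}$. Inequalities between tables are entrywise, and $\|\cdot\|$ is the maximum norm.

For a stationary policy $\pi$, let $P^\pi(x,(s,a))=P(x,s)\pi(a|s)$. A *recurrent class* of $\pi$ is a set of pairs on which $P^\pi$ restricts to an irreducible stochastic matrix. The policy is *proper* if it has no recurrent class. Its value is then $Q^\pi=(I-P^\pi)^{-1}\bar r$.

**Assumption 1.** Some policy is proper, and no policy has a recurrent class with positive mean reward per step.

This always holds for $\gamma<1$. For $\gamma=1$ it allows rewards of both signs and cycles of zero reward.

A *solution* is a fixed point of the Bellman operator
$$(\mathcal Tw)(x)=\bar r(x)+\sum_sP(x,s)\max_aw(s,a).$$
The *gaps* of $w$ are $\Delta^w(s,a)=\max_bw(s,b)-w(s,a)$. The policy $\pi_w$ is uniform over the greedy actions, which are those of gap zero. A *trap* of a solution $w$ is a recurrent class of $\pi_w$. The **depth** $d(w)$ is the smallest positive gap at any state that occurs in a trap of $w$.

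**Lemma 1.** *Under Assumption 1 there is a least solution $Q^*$. The policy $\pi^*=\pi_{Q^*}$ is proper, and $Q^*=Q^{\pi^*}\ge Q^\pi$ for every proper $\pi$. Every other solution $w$ has a trap, and $0<d(w)\le\|w-Q^*\|$.*

The description of $Q^*$ is essentially known (Bertsekas and Yu, 2016); Appendix A gives a proof. We call the other solutions *spurious* and write $V^*(s)=\max_aQ^*(s,a)$.

A *goal-reaching problem* has $\gamma=1$, rewards in $[0,1]$ on transitions to terminal states, and no other rewards. We start these problems from the zero table. States that cannot reach a positive reward then keep the value zero, so the analysis may treat them as terminating at once. Assumption 1 then holds, and $Q^*$ is the usual optimal expected reward.

**Example 1.** There is one state and $\gamma=1$. The action *wait* pays nothing and stays. The action *try* terminates, paying $L$ with probability $q\in(0,1)$ and nothing otherwise. The solutions are $w(\text{try})=qL$, $w(\text{wait})=v$ with $v\ge qL$. For $v>qL$ the solution is spurious, its depth is $v-qL$, and its greedy policy never tries.

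## 3 Dynamic Boltzmann Softmax Updates without Discounting

A *schedule* is a deterministic sequence $\beta_t\in(0,\infty]$ with $\beta_t\to\infty$. Given a table $Q_t$, define
$$\pi_t(a|s)\propto e^{\beta_tQ_t(s,a)},\qquad V_t(s)=\sum_a\pi_t(a|s)Q_t(s,a),\qquad Y_t=\bar r+PV_t.$$
Thus $V_t(s)$ is the DBS operator applied to $Q_t(s,\cdot)$, and $\beta_t=\infty$ gives the max operator. Pan et al. (2019, Propositions 1 and 2) show that $0\le\max_aQ_t(s,a)-V_t(s)\le\log|\mathcal A|/\beta_t$. Hence every solution $w$ satisfies
$$Y_t-w=P^{\pi_t}(Q_t-w-\Delta^w),\tag{1}$$
$$w-Y_t\le P^{\pi_w}(w-Q_t)+\log|\mathcal A|/\beta_t.\tag{2}$$

### 3.1 Value Iteration with DBS Updates

We begin with the noiseless iteration $Q_{t+1}=Y_t$, where the mechanism is easiest to see.

**Proposition 1 (Convergence of undiscounted DBS value iteration).** *Let the schedule be finite and nondecreasing. The iteration converges to $Q^*$ from every table, in every MDP satisfying Assumption 1, if and only if $\sum_te^{-d\beta_t}=\infty$ for every $d>0$.*

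*Proof.* Since $\pi^*$ is proper, (2) gives $\liminf Q_t\ge Q^*$. By (1), $Q_{t+1}-Q^*\le P^{\pi_t}(Q_t-Q^*)$, so $m_t=\max(Q_t-Q^*)^+$ is nonincreasing. The tables are therefore bounded, and $\pi_t(a|s)\ge e^{-C\beta_t}/|\mathcal A|$ for some $C$. From every pair, $\pi^*$ can reach a deficient row within $n-1$ transitions. Hence
$$m_{t+n}\le(1-ce^{-nC\beta_{t+n}})m_t$$
for some $c>0$. Divergence of the series and monotonicity give $m_t\to0$.

Conversely, suppose that $B=\sum_te^{-d\beta_t}<\infty$. Take Example 1 with $L=0$ and $Q_1(\text{try})=0$. The value of waiting obeys $v_{t+1}=v_t/(1+e^{-\beta_tv_t})$. If $v_1=de^B$, induction gives $v_t\ge d$ for all $t$. ∎

### 3.2 Q-learning with DBS Updates

Fix $\kappa\in(2/3,1)$ and let $\alpha_t=t^{-\kappa}$. At time $t$, DBS Q-learning chooses a pair $x_t$, observes a next state $s_t'$, and changes one entry:
$$Q_{t+1}(x_t)=(1-\alpha_t)Q_t(x_t)+\alpha_t\big[r(x_t,s'_t)+\gamma V_t(s'_t)\big].\tag{3}$$
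Let $\mathcal F_t$ be the history up to and including the choice of $x_t$. Given $\mathcal F_t$, the state $s_t'$ has law $p(\cdot|x_t)$.

**Assumption 2.** There are $k_0$ and $c_0>0$ such that $\Pr(x\in\{x_{t+1},\dots,x_{t+k_0}\}\mid\mathcal F_t)\ge c_0$ for all $x$ and $t$.

This covers $\epsilon$-greedy behavior on a single trajectory, provided that the states can reach one another, restarts included.

#### 3.2.1 Theoretical Analysis

The **critical depth** of a schedule is
$$\theta=\sup\Big\{d>0:\ \sum_t\alpha_te^{-d\beta_t}=\infty\Big\},\qquad\sup\emptyset=0.$$
It is $0$ for the max operator and for $\beta_t=t^p$. It is $(1-\kappa)/c$ for $\beta_t=c\log(t+1)$, and it is infinite if $\beta_t=o(\log t)$. We call a schedule *slow* if it is finite and $|\beta_{t+1}-\beta_t|=o(\alpha_t)$.

**Theorem 1 (Depth threshold for DBS Q-learning).** *Let Assumptions 1 and 2 hold.*

*(i) Almost surely, $Q_t$ converges to a solution $Q_\infty$, which may be random.*

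*(ii) If the schedule is nondecreasing or slow, then almost surely $Q_\infty=Q^*$ or $d(Q_\infty)\ge\theta$.*

*(iii) Every spurious solution $w$ with $d(w)>\theta$ is stable. That is, for every $\epsilon>0$ there is $\delta>0$ such that, for all large $\tau$,*
$$\Pr\Big(\sup_{t\ge\tau}\|Q_t-w\|\le\epsilon\ \Big|\ \mathcal F_\tau\Big)\ge1-\epsilon\quad\text{on the event }\{\|Q_\tau-w\|\le\delta\}.$$

*Proof Sketch.* The DBS operator is not monotone, so we follow the least table $w_t$ that lies above the iterate and satisfies $w_t\ge\mathcal Tw_t$. It decreases up to summable noise, and the iterate catches up with it. Near a spurious solution of depth $d$, an action of gap $d$ has weight about $e^{-d\beta_t}$ and lowers its trap by about $\alpha_te^{-d\beta_t}$ per step. The sum of these amounts decides whether the trap holds. The full proof is in Appendices B and C. ∎

By Lemma 1, the limit in (ii) is either exact or wrong by at least $\theta$. Say that a schedule *learns* an MDP if $Q_t\to Q^*$ almost surely under all sampling that satisfies Assumption 2.

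**Corollary 1 (Exact conditions on the schedule).** *Let the schedule be nondecreasing or slow.*

*(a) It learns every MDP satisfying Assumption 1, from every initial table, if and only if $\theta=\infty$.*

*(b) It learns every goal-reaching problem from the zero table if and only if $\theta\ge1$.*

We turn to the rate. Let $\Delta$ be the smallest positive gap of $Q^*$, or $1$ if there is none.

**Theorem 2 (Convergence rate of DBS Q-learning).** *Let Assumptions 1 and 2 hold, and let the schedule be slow with $\theta>0$. Almost surely on $\{Q_\infty=Q^*\}$, we have $\pi_t\to\pi^*$ and, for every $\nu<\kappa/2$,*
$$\|Q_t-Q^*\|=O(t^{-\nu}+e^{-\Delta\beta_t}),\qquad\|Q^{\pi_t}-Q^*\|=O(e^{-\Delta\beta_t}).$$

The proof is in Appendix D. The statement about policies does not follow from the one about values. In Example 1, tables arbitrarily close to $Q^*$ have a greedy policy that earns nothing.

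#### 3.2.2 Relation to Existing Results

For $\gamma<1$ there are no traps, and Theorem 1(i) agrees with the convergence theorem of Pan et al. For $\gamma=1$, Tsitsiklis (1994) and Yu and Bertsekas (2013) assume that every improper policy incurs infinite cost. This also excludes spurious solutions.

The form of Theorem 1 is modeled on Hajek (1988). Under a reversibility condition, he showed that simulated annealing finds a global minimum exactly when $\sum_te^{-d^*\beta_t}=\infty$, where $d^*$ is the largest depth of a non-global local minimum. Here the temperature need not randomize anything, since escape comes from a drift inside the backup. Unlike Hajek, we leave the boundary case $d(w)=\theta$ open for an individual solution. Corollary 1 does not depend on it.

## 4 The Reheated DBS Algorithm

The results above pull in opposite directions. Escaping all traps needs $\beta_t$ to be small compared with $\log t$. Making $e^{-\Delta\beta_t}$ negligible for every $\Delta$ needs it to be large compared with $\log t$. However, escape requires only a vanishing fraction of the time, so we reheat briefly around each power of two.

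Let $D(t)$ be the distance from $t$ to the nearest power of two, let $\chi=(1+\kappa)/2$, and set
$$\beta_t=\sqrt{\log(t+1)}+(\log t)^2\min\{1,D(t)/t^{\chi}\}.\tag{4}$$
Time $t$ is *cold* if $D(t)\ge t^\chi$.

> **Algorithm 1: Reheated DBS Q-learning**
> 1. Choose an initial table $Q_1$.
> 2. For $t=1,\dots,T$, apply (3) with the schedule (4).
> 3. Return $\pi_T$ and the average $\bar Q_T$ of $Q_t$ over the cold times $t\le T$.

The algorithm stores two tables. It builds no model and detects no cycles.

### 4.1 Theoretical Analysis

For a limit law, the sampling frequencies must settle.

**Assumption 3.** There are a constant $C$ and an irreducible stochastic matrix $N$ on $\mathcal X$, with stationary law $\mu$, such that $\|\Pr(x_{t+1}=\cdot\mid\mathcal F_t)-N(x_t,\cdot)\|\le C\|\pi_t-\pi^*\|$.

When the states can reach one another, this covers any fixed behavior policy of full support. It also covers drawing the next action from a fixed mixture of $\pi_t$ and the uniform policy.

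Let $\xi_t^*=r(x_t,s_t')+\gamma V^*(s_t')-Q^*(x_t)$, and let $\sigma^2(x)$ be its variance given $x_t=x$. Put
$$\Gamma=(I-P^{\pi^*})^{-1},\qquad\Sigma=\Gamma\,\mathrm{diag}(\sigma^2/\mu)\,\Gamma^\top.$$

**Theorem 3 (Asymptotic normality of reheated DBS Q-learning).** *Under Assumptions 1–3, Algorithm 1 satisfies $Q_t\to Q^*$ and $\pi_t\to\pi^*$ almost surely. Moreover,*
$$\sqrt T(\bar Q_T-Q^*)=\frac1{\sqrt T}\sum_{t\le T}\frac{\xi_t^*}{\mu(x_t)}\,\Gamma\mathbf 1_{x_t}+o_P(1)\ \Longrightarrow\ \mathcal N(0,\Sigma).$$

*Proof Sketch.* The schedule is slow with $\theta=\infty$, so Theorems 1 and 2 apply. At cold times, $1/\beta_t$ is much larger than the noise and much smaller than $\Delta$. The operator then averages the optimal actions and ignores the others, so the update evaluates $\pi^*$ up to a second-order error. The full proof, and that of the next corollary, are in Appendix E. ∎

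**Corollary 2 (Confidence intervals and efficiency).** *Consider the setting of Theorem 3.*

*(a) Split $[1,T]$ into a fixed number $k\ge2$ of equal parts, and average $Q_t(x)$ over the cold times of each. If $\Sigma(x,x)>0$, Student's interval from these $k$ numbers has asymptotically exact coverage for $Q^*(x)$.*

*(b) Let the transition law vary with its support fixed. If Assumption 1 holds near $p$ and $Q^*$ is differentiable at $p$, then $\Sigma$ is the Cramér–Rao bound. For discounted and goal-reaching problems, this is so for almost every $p$ with any given support.*

*(c) If $\gamma<1$ and the rewards lie in $[0,1]$, then $\Sigma(x,x)\le3(1-\gamma)^{-3}/\min\mu$.*

Part (c) gives an asymptotic answer to the sample complexity question of Pan et al., with the cubic horizon dependence of Azar et al. (2013). All of these limits are for a fixed MDP. We do not claim uniformity near points where $Q^*$ is not differentiable; see Hirano and Porter (2012).

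### 4.2 Comparison with Other Schedules and Operators

An *averaging rule* returns $\hat Q_T=\sum_{t\le T}\omega_{T,t}Q_t$. Its weights are deterministic and nonnegative, sum to one, and tend to zero for each fixed $t$. The last iterate and $\bar Q_T$ are examples.

**Theorem 4 (Necessity of reheating and of expansion).** *Fix an averaging rule, and sample the pairs independently and uniformly.*

*(a) Let the schedule be nondecreasing with $\theta>0$. For every $\eta>0$ there is a goal-reaching problem in which $\|\hat Q_T-Q^*\|\ge T^{-\eta}$ for infinitely many $T$.*

*(b) In (3), take $V_t(s)=f_t(Q_t(s,\cdot))$ for any deterministic non-expansions $f_t:\mathbb R^2\to\mathbb R$. There are a two-state MDP and $c>0$ such that, even when $Q_1=Q^*$,*
$$\limsup_{T\to\infty}\Pr\big(\|\hat Q_T-Q^*\|\ge cT^{-\kappa/2}\big)>0.$$

The proof is in Appendix F. Monotone schedules with $\theta=0$ already fail by Corollary 1. Part (b) covers max, log-sum-exp and mellowmax at any temperatures, as well as vanishing discounts and vanishing step penalties. The theorem concerns the update (3) with steps $t^{-\kappa}$, and is not a lower bound for all algorithms.

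## 5 Related Work

Smooth backups have been analyzed in discounted problems by Asadi and Littman (2017), Pan et al. (2019), and Lee and Na (2024). Singh et al. (2000) used logarithmic schedules for Boltzmann *exploration*, so that every action is tried. Our threshold arises in the backup and persists under uniform sampling.

In verification, spurious solutions are removed by finding the end components and collapsing them (Brázdil et al., 2014) or lowering their values (Kelmendi et al., 2018). We use the latter idea in our analysis. Le et al. (2024) and Palasamudram et al. (2026) learn optimal reachability policies in the limit by solving a sequence of auxiliary problems. Chang and Bansal (2026) give a model-free method for MDPs without non-terminal end components. Theorem 3 allows end components and supplies a limit law.

The bias of Q-learning at ties was quantified by Li et al. (2021) and Zhang et al. (2024). We take from Whitehouse et al. (2025) the idea that Boltzmann smoothing gives a normal limit at ties, governed by the uniform optimal policy. They study debiased estimators for treatment regimes, and Wei (2025) and Lu et al. (2026) develop related estimators for MDPs. Jhaveri et al. (2025) reach the same policy with two temperatures. To our knowledge, these works treat neither Q-learning iterates nor spurious solutions.

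Our proofs also use the noise decomposition of Tsitsiklis (1994), the averaging argument of Polyak and Juditsky (1992), and the Poisson equation method of Benveniste et al. (1990).

## 6 Conclusion

Without a discount, the DBS schedule determines which solutions of the Bellman equation can be learned, through a comparison of depths. Reheating reconciles escape from wrong solutions with statistical efficiency. Future work includes finite-sample bounds, the boundary case $d(w)=\theta$, step exponents $\kappa\le2/3$, and stochastic games.

---

## A Solutions of the Bellman Equation

Call $w$ a *supersolution* if $w\ge\mathcal Tw$. The operator $\mathcal T$ is monotone and continuous, and $\mathcal T(w+c)\le\mathcal Tw+c$ for constants $c\ge0$. So supersolutions are preserved by adding such constants, by applying $\mathcal T$, by limits, and by infima of families bounded below.

Let $R$ be a trap of a solution $w$. No row of $P$ indexed by $R$ is deficient, and every pair in $R$ has a predecessor in $R$. The states of $R$ are therefore the possible successors of its pairs, and $R$ consists of exactly the greedy pairs at these states. It follows that
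$$w-\epsilon\mathbf 1_R\ \text{ is a supersolution for all small }\epsilon>0.\tag{5}$$
Indeed, if $\epsilon$ is below every positive gap, then $\mathcal T(w-\epsilon\mathbf 1_R)=w-\epsilon$ on $R$. Elsewhere it is at most $w$.

*Proof of Lemma 1.* Suppose that the system $v(s)\ge\bar r(s,a)+(Pv)(s,a)$ has no solution. Farkas' lemma gives $\lambda\ge0$ on $\mathcal X$ with $\lambda\cdot\bar r>0$ and $\sum_a\lambda(s,a)=\sum_x\lambda(x)P(x,s)$ for all $s$. Then $\lambda P^\pi=\lambda$ for $\pi(a|s)\propto\lambda(s,a)$. Thus $\lambda$ is a nonnegative combination of stationary laws of recurrent classes, one of which has positive mean reward. This contradicts Assumption 1. So $v$ exists, and $\bar r+Pv$ is a supersolution.

Every supersolution satisfies $w\ge\bar r+P^\pi w$, so $w\ge Q^\pi$ for proper $\pi$. Hence there is a least supersolution $Q^*$. Since $\mathcal TQ^*$ is a supersolution too, $Q^*=\mathcal TQ^*$. By (5), $Q^*$ has no trap. Thus $\pi^*$ is proper and $Q^*=Q^{\pi^*}$.

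A solution $w$ without a trap equals $Q^{\pi_w}\le Q^*$, and so equals $Q^*$. Now let $R$ be a trap of $w$. As $\pi^*$ is proper, $R$ is not closed under $P^{\pi^*}$. Some state $s$ of $R$ therefore has an action $a$ that is greedy for $Q^*$ but not for $w$. Since $w(s,a)\ge Q^*(s,a)=V^*(s)$,
$$0<d(w)\le\Delta^w(s,a)\le\max_bw(s,b)-V^*(s)\le\|w-Q^*\|.\qquad∎\tag{6}$$

## B Two Lemmas on Asynchronous Updates

Fix $\nu\in(1-\kappa,\kappa/2)$, so that $\sum_t\alpha_tt^{-\nu}<\infty$. Write $\alpha_t(x)=\alpha_t\mathbf 1\{x_t=x\}$.

Given a large time $\tau$, put $t_0=\tau$, and let $t_{j+1}$ be the least $t$ with $\sum_{k=t_j}^{t-1}\alpha_k\ge1$. The *window* $[t_j,t_{j+1})$ has total step size in $[1,2]$ and length asymptotic to $t_j^\kappa$. *Block* $i$ consists of $n$ consecutive windows and starts at $u_i=t_{ni}$. We have $u_{i+1}/u_i\to1$ and $\sum_iu_i^{-\nu}<\infty$.

The noise $\xi_t=r(x_t,s_t')+\gamma V_t(s_t')-Y_t(x_t)$ has mean zero given $\mathcal F_t$. Set $W_\tau=0$ and
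$$W_{t+1}(x)=(1-\alpha_t(x))W_t(x)+\alpha_t(x)\xi_t.$$
Then $U_t=Q_t-W_t$ satisfies
$$U_{t+1}(x)=(1-\alpha_t(x))U_t(x)+\alpha_t(x)Y_t(x).\tag{7}$$
By (1), for every solution $w$,
$$U_t-w\le\|Q_\tau-w\|+\sum_{k=\tau}^{t-1}\alpha_k\|W_k\|.\tag{8}$$

**Lemma 2.** *There are constants $c_1,C_1>0$ and events $E_\tau$, with $\Pr(E_\tau\mid\mathcal F_\tau)\to1$ uniformly over histories, on which:*

*(a) $\sum_t\alpha_t(x)\ge c_1$ over each window, for each $x$;*

*(b) $\|Q_t\|+t^\nu\|W_t\|\le C_1(1+\|Q_\tau\|)$ for all $t\ge\tau$.*

*Proof.* After its first time, window $j$ contains on the order of $t_j^\kappa$ disjoint runs of $k_0$ times. Each run visits $x$ with conditional probability at least $c_0$. By Azuma's inequality, a fraction at least $c_0/2$ of them do so, except with probability $\exp(-ct_j^\kappa)$. This gives (a).

Let $G_t=1+\max_{\tau\le k\le t}\|Q_k\|$. Since $\|Q_{t+1}\|\le\|Q_t\|+\alpha_t\max|r|$, we have $|\xi_t|\le CG_{t_j}$ in window $j$. There, $\sum\alpha_t^2\le2t_j^{-\kappa}$. By the maximal Azuma inequality, all partial sums of $\alpha_t(x)\xi_t$ in the window have absolute value at most $G_{t_j}t_j^{-\nu}$, except with probability $2\exp(-ct_j^{\kappa-2\nu})$.

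Let $E_\tau$ be the event that neither exception occurs for any $j$ or $x$. Its failure probability is bounded by the tail of a convergent series. On $E_\tau$, summation by parts gives, for $t_j\le t\le t_{j+1}$,
$$|W_t(x)|\le|W_{t_j}(x)|\prod_{k=t_j}^{t-1}(1-\alpha_k(x))+2G_{t_j}t_j^{-\nu}.$$
At $t=t_{j+1}$ the product is at most $e^{-c_1}$. For large $\tau$ we also have $(t_{j+1}/t_j)^\nu\le e^{c_1/2}$. Induction yields $\|W_t\|\le CG_tt^{-\nu}$.

It remains to bound $G_t$. Let $h=(I-P^{\pi^*})^{-1}\mathbf 1\ge1$. By (2) and (7), a bound $Q^*-U_t\le\lambda h$ persists as long as $\|W_t\|+\log|\mathcal A|/\beta_t\le\lambda$. With (8), this gives
$$G_t\le C(1+\|Q_\tau\|)+C\max_{\tau\le k\le t}\|W_k\|+\sum_{k=\tau}^{t-1}\alpha_k\|W_k\|.$$
For large $\tau$ the last two terms total at most $G_t/2$, and (b) follows. ∎

To prove an almost sure statement about $Q_t$, it now suffices to prove it on $E_\tau$ for every large $\tau$. We work on $E_\tau$ through Appendix D.

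**Lemma 3.** *Let $K$ be a substochastic matrix on $R\subseteq\mathcal X$, let $\rho,\delta\in(0,1]$, and let $M,\epsilon\ge0$. On a block $[u,u')$, suppose that $z_u\le M$ and*
$$z_{t+1}(x)\le(1-\alpha_t(x))z_t(x)+\alpha_t(x)\big[(K_tz_t)(x)+\epsilon\big],\qquad x\in R,$$
*where each $K_t$ is substochastic on $R$.*

*(a) Then $z_t\le M+2n\epsilon$ for $u\le t\le u'$.*

*(b) Call $y$ a leak if $z_u(y)\le(1-\delta)M$, or if $(K_t\mathbf 1)(y)\le1-\delta$ throughout the block. Suppose that $K_t\ge\rho K$, and that every pair of $R$ can reach a leak in the graph of $K$. Then*
$$z_{u'}\le(1-c\rho^n\delta)M+2n\epsilon,$$
*where $c\in(0,1)$ depends only on $n$, $c_1$ and $K$.*

*Proof.* Part (a) holds because the steps in a block sum to at most $2n$.

For (b), let $\phi_u$ be $\delta$ at leaks of the first kind and $0$ elsewhere. Define
$$\phi_{t+1}(x)=(1-\alpha_t(x))\phi_t(x)+\alpha_t(x)\big[1-(K_t\mathbf 1)(x)+(K_t\phi_t)(x)\big].$$
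By induction, $0\le\phi_t\le1$ and $z_t\le M(1-\phi_t)+\epsilon\sum_{k=u}^{t-1}\alpha_k$.

As $\alpha_t\le1/2$, the product of the factors $1-\alpha_t(x)$ over the block is at least $e^{-4n}$. Put $c_2=e^{-4n}(1-e^{-c_1})$. If the bracket at $x$ is at least $b$ throughout one window, then $\phi_t(x)\ge c_2b$ from the end of that window until $u'$.

In particular, leaks of either kind have $\phi_t\ge c_2\delta$ after the first window. Let $c_3\in(0,1]$ be a lower bound on the positive entries of $K$. By induction, a pair at distance $i$ from a leak has $\phi_t\ge c_2^{i+1}(\rho c_3)^i\delta$ after $i+1$ windows. Since $i\le n-1$, we may take $c=(c_2c_3)^n$. ∎

## C Convergence of DBS Q-Learning

*Proof of Theorem 1(i).* Let $w_t$ be the least supersolution above $U_t$. It exists because $Q^*+c$ is a supersolution for all $c\ge0$. We have
$$Y_t\le\mathcal TQ_t\le\mathcal Tw_t+\|W_t\|\le w_t+\|W_t\|.\tag{9}$$
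By (7) and minimality, $w_{t+1}\le w_t+\alpha_t\|W_t\|$. These errors are summable and $w_t\ge Q^*$, so $w_t$ converges to a supersolution $w$.

By (9), $\limsup Y_t\le\mathcal Tw$. Since $\sum_t\alpha_t(x)=\infty$, this gives $U_t\le\mathcal Tw+o(1)$. As $\mathcal Tw$ is a supersolution, $w_t\le\mathcal Tw+o(1)$. Hence $w$ is a solution.

Put $z_t=w-U_t$, so that $\liminf z_t\ge0$. For every trap $R$ of $w$, we claim that $\min_Rz_t\to0$. Otherwise, for some small $\epsilon>0$, we would have $U_t\le w-\epsilon\mathbf 1_R+o(1)$ along a subsequence. By (5) the same bound would hold for $w_t$, which is impossible.

By (2), Lemma 3 applies to $z_t$ on $\mathcal X$, with $K_t=K=P^{\pi_w}$, $\rho=1$ and $\epsilon=o(1)$. On block $i$, put
$$m_i=\max z_{u_i}^+,\qquad M=m_i+2\sum_{\text{traps }R}\big(\min_Rz_{u_i}\big)^+=m_i+o(1).$$
For a small fixed $\delta\le1/2$, every trap contains a leak and every deficient row is a leak. Each pair can reach one or the other. Therefore $m_{i+1}\le(1-c\delta)m_i+o(1)$, and $m_i\to0$. Lemma 3(a) gives $z_t\to0$, so $Q_t\to w$. ∎

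*Proof of Theorem 1(ii).* We may assume $\theta>0$. Let $b_i$ be the maximum of $\beta_t$ on block $i$. Under either hypothesis on the schedule, $\beta_t\ge b_i-1$ on block $i+1$ for large $i$. Consequently,
$$\sum_ie^{-d'b_i}=\infty\quad\text{for all }d'<\theta.\tag{10}$$
Write $w=Q_\infty$. Since $Q_t\to w$ and $\beta_t\to\infty$, for each $\eta>0$ and all large $t$,
$$\pi_t(a|s)\ge e^{-\beta_t(\Delta^w(s,a)+\eta)}.\tag{11}$$

Suppose that $w$ is spurious and $d=d(w)<\theta$. Choose a trap $R$, a state $s_0$ of $R$ with an action of gap $d$, and $y\in R$ with $P(y,s_0)>0$. On $R$, put $z_t=U_t-w+d/2$, which tends to $d/2$. The rows indexed by $R$ sum to one, so (1) gives
$$Y_t-w+d/2=P^{\pi_t}(Q_t-w+d/2-\Delta^w)\quad\text{on }R.$$
Successor pairs outside $R$ have gap at least $d$. For large $t$ their terms are negative and can be dropped.

Thus Lemma 3 applies, with $K_t$ and $K$ the restrictions of $P^{\pi_t}$ and $P^{\pi_w}$ to $R$, and with $\epsilon=O(u_i^{-\nu})$. By (11), we may take $\rho=e^{-\eta b_i}$, and $y$ is a leak with $\delta=P(y,s_0)e^{-(d+\eta)b_i}$. As $K$ is irreducible, $m_i=\max_Rz_{u_i}^+$ satisfies
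$$m_{i+1}\le\big(1-ce^{-(d+(n+1)\eta)b_i}\big)m_i+O(u_i^{-\nu}).$$
Choose $\eta$ with $d+(n+1)\eta<\theta$. The errors are summable, so (10) gives $m_i\to0$. This contradicts $m_i\to d/2$. ∎

*Proof of Theorem 1(iii).* Decrease $\epsilon$ so that $d'=d(w)-2\epsilon>\theta$. Assume that $\|Q_\tau-w\|\le\delta$ and, inductively, that $\|Q_k-w\|\le\epsilon$ for $\tau\le k<t$.

At a state of a trap $R$, each action that is not greedy for $w$ then has $\pi_k$-probability at most $e^{-d'\beta_k}$. By (1),
$$w-Y_k\le\max_R(w-U_k)^++\|W_k\|+Ce^{-d'\beta_k}\quad\text{on }R.$$
So $w-U_k\le\lambda$ on all traps for $k\le t$, where
$$\lambda=\delta+\sum_{k\ge\tau}\alpha_k\big(\|W_k\|+Ce^{-d'\beta_k}\big)+\sup_{k\ge\tau}\big(\|W_k\|+\log|\mathcal A|/\beta_k\big).$$
By Lemma 2 and $d'>\theta$, we have $\lambda=\delta+o(1)$ as $\tau\to\infty$, uniformly on the event considered.

Let $h$ vanish on the traps and satisfy $h=1+P^{\pi_w}h$ elsewhere. It is finite and nonnegative, since the other pairs are transient. By (2) and induction, $w-U_k\le\lambda(1+h)$ for $k\le t$. By (8), $U_t-w\le\lambda$. Hence $\|Q_t-w\|\le\lambda(2+\|h\|)$. This is at most $\epsilon$ for small $\delta$ and large $\tau$, which completes the induction. Finally, $\Pr(E_\tau\mid\mathcal F_\tau)\ge1-\epsilon$ for large $\tau$. ∎

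*Proof of Corollary 1.* Depths are finite, so Theorem 1(ii) gives sufficiency in (a). In a goal-reaching problem the tables stay in $[0,1]$, and $V^*>0$ at every state of a trap. By (6), a spurious limit would have depth less than $1$. This gives sufficiency in (b).

For necessity, take Example 1 with $(1-q)L>\theta$, choosing $L=1$ if $\theta<1$. Start from zero and sample the two actions independently and uniformly. The solution $w$ with $w(\text{wait})=L$ has depth above $\theta$. Consider the following history.

1. The first sample is a successful try, so $Q_2(\text{try})=L$.
2. A long run of waits follows. Each multiplies $L-Q_t(\text{wait})\ge0$ by at most $1-\alpha_t/2$.
3. A long run of tries follows, succeeding exactly when $Q_t(\text{try})<qL$.

For any $\delta>0$ and all large $\tau$, such a history gives $\|Q_\tau-w\|\le\delta$ and has positive probability. By Theorem 1(iii), $Q_\infty\ne Q^*$ with positive probability. ∎

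## D Convergence Rate of DBS Q-Learning

*Proof of Theorem 2.* It suffices to treat $\nu>1-\kappa$. Slowness gives $b_{i+1}-b_i\to0$ and $\beta_t=b_i+o(1)$ on block $i$. It also gives $\beta_t=o(t^{1-\kappa})$, so $\|W_t\|=o(1/\beta_t)$. Put
$$\ell_i=\max(Q^*-U_{u_i})^+,\qquad m_i=\max(U_{u_i}-Q^*)^+,\qquad M_i=\max\{\ell_i,m_i\}.$$
We use Lemma 3 with $K=P^{\pi^*}$ and the deficient rows as leaks. These are reachable because $\pi^*$ is proper.

*The error is $O(1/b_i)$ infinitely often.* By (2), $\ell_{i+1}\le(1-c)\ell_i+O(1/b_i)$. Hence $\ell_i\le B/b_i$ for some finite $B\ge1$. By (1) and (11),
$$m_{i+1}\le(1-ce^{-n\eta b_i})m_i+O(u_i^{-\nu}).$$
If $m_i>1/b_i$ for all large $i$, then eventually $m_{i+1}\le m_i-ce^{-(n+1)\eta b_i}+O(u_i^{-\nu})$. For $(n+1)\eta<\theta$, (10) would force $m_i\to-\infty$. So $M_i\le B/b_i$ infinitely often.

*This bound persists.* Suppose that it holds for a large $i$. Apply Lemma 3(a) through (1) and (2). On block $i$ it gives
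$$\beta_t\|Q_t-Q^*\|\le B':=B+2n\log|\mathcal A|+1.$$
Each probability $\pi_t(a|s)$ is then within a factor $e^{2B'}$ of the corresponding Boltzmann probability for $Q^*$. Thus $\pi_t\ge\rho\pi^*$ with the constant $\rho=e^{-2B'}/|\mathcal A|$, and
$$\pi_t(a|s)\le e^{2B'-\Delta\beta_t}\quad\text{for every non-optimal action }a.\tag{12}$$
By (1), Lemma 3 now applies to both $U_t-Q^*$ and $Q^*-U_t$, with $K_t=P^{\pi_t}$ and $\epsilon=O(\epsilon_i)$, where $\epsilon_i=u_i^{-\nu}+e^{-\Delta b_i}$. We obtain
$$M_{i+1}\le(1-c')M_i+C\epsilon_i,\tag{13}$$
with constants independent of $i$. Since $\epsilon_i=o(1/b_i)$ and $b_{i+1}/b_i\to1$, it follows that $M_{i+1}\le B/b_{i+1}$. So (12) and (13) hold on all later blocks.

*The rates.* As $\epsilon_{i+1}/\epsilon_i\to1$, (13) gives $M_i=O(\epsilon_i)$. Lemma 3(a) extends this through each block, proving the bound on $\|Q_t-Q^*\|$. Comparing Boltzmann probabilities once more,
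$$\|\pi_t-\pi^*\|=O\big(\beta_t\|Q_t-Q^*\|+e^{-\Delta\beta_t}\big)\to0.\tag{14}$$
Finally, $Q^*-Q^{\pi_t}=(I-P^{\pi_t})^{-1}P^{\pi_t}\Delta^{Q^*}$. The inverse tends to $\Gamma$, so (12) gives the last claim. ∎

## E Asymptotic Normality of Reheated DBS Q-Learning

We use two standard facts about square-integrable martingale differences $\zeta_t$ (Hall and Heyde, 1980).

- If $\sum_tt^{-1}\mathbb E[\zeta_t^2\mid\mathcal F_t]<\infty$ almost surely, then $\sum_{t\le T}\zeta_t=o(\sqrt T)$ almost surely.
- If the $\zeta_t$ are uniformly bounded and their average conditional covariance converges to a constant matrix, their rescaled partial sums converge to Brownian motion with that covariance.

*Proof of Theorem 3.* The increments of (4) are $O(t^{-\chi}\log^2t)=o(\alpha_t)$, so the schedule is slow. If $k$ is a large power of two and $k\le t\le k+k^\chi/\log^2(2k)$, then $\beta_t\le1+\sqrt{\log(2k+1)}$. These times contribute at least $k^{\chi-\kappa-o(1)}$ to $\sum\alpha_te^{-d\beta_t}$. Hence $\theta=\infty$, and Theorems 1 and 2 give the almost sure limits.

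The cold times between consecutive powers of two form an interval. So the set $\mathcal C_T$ of cold times up to $T$ consists of $O(\log T)$ intervals, and it omits $O(T^\chi)$ times.

Choose $\nu<\kappa/2$ with $\nu>\max\{1/3,\kappa-1/2\}$. Put $e_t=Q_t-Q^*$ and $g_t=(I-P^{\pi^*})e_t$. Almost surely both are bounded and have increments $O(\alpha_t)$. At cold times $e^{-\Delta\beta_t}=o(1/t)$, so Theorem 2, (12), (14) and (1) give
$$\|e_t\|+\|V_t-V^*\|=O(t^{-\nu}),\qquad\|\pi_t-\pi^*\|=O(t^{-\nu}\log^2t),$$
$$Y_t-Q_t=-g_t+O(t^{-2\nu}\log^2t).$$
The last error sums to $o(\sqrt T)$. Fix $x$, divide the update by $\alpha_t$, and sum over $\mathcal C_T$:
$$\sum\mathbf 1\{x_t=x\}g_t(x)=\sum\mathbf 1\{x_t=x\}\xi_t-\sum\frac{e_{t+1}(x)-e_t(x)}{\alpha_t}+o(\sqrt T).\tag{15}$$
Summation by parts on each interval bounds the last sum by $O(T^{\kappa-\nu}\log T)=o(\sqrt T)$. Also $|\xi_t-\xi_t^*|\le2\|V_t-V^*\|$. By the first martingale fact, replacing $\xi_t$ with $\xi_t^*$ costs $o(\sqrt T)$.

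For the left side, let $f$ solve the Poisson equation $f-Nf=\mathbf 1_x-\mu(x)$. By Assumption 3,
$$\mathbf 1\{x_t=x\}-\mu(x)=\big[f(x_t)-f(x_{t+1})\big]+\big[f(x_{t+1})-\mathbb E(f(x_{t+1})\mid\mathcal F_t)\big]+O(\|\pi_t-\pi^*\|).\tag{16}$$
Multiply by $g_t(x)$ and sum over $\mathcal C_T$. The first term gives $O(\log T+\sum_{t\le T}\alpha_t)=o(\sqrt T)$, by summation by parts. The second gives $o(\sqrt T)$, by the first martingale fact. The third has summands $O(t^{-2\nu}\log^2t)$. Therefore (15) becomes
$$\sum_{t\in\mathcal C_T}e_t=\sum_{t\in\mathcal C_T}\frac{\xi_t^*}{\mu(x_t)}\,\Gamma\mathbf 1_{x_t}+o(\sqrt T)\quad\text{almost surely}.\tag{17}$$
Restoring the omitted times on the right costs $O_P(T^{\chi/2})$, and $|\mathcal C_T|/T\to1$. This gives the stated expansion.

Summing (16) over all $t\le T$ shows that the frequency of $x$ tends to $\mu(x)$. The average conditional covariance of the summands therefore tends to $\Sigma$, and the second martingale fact finishes the proof. ∎

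*Proof of Corollary 2.* (a) Apply (17) at the times $\lfloor jT/k\rfloor$. By the Brownian limit, the $k$ averages, centered at $Q^*(x)$ and multiplied by $\sqrt{T/k}$, converge to independent $\mathcal N(0,\Sigma(x,x))$ variables. Student's statistic converges by continuous mapping.

(b) Hold $\pi^*$ fixed as the transition law varies. It stays proper, since properness depends only on the support. Then $Q^*-Q^{\pi^*}$ is nonnegative near $p$ and zero at $p$, so its derivative vanishes there. Differentiating the evaluation equation shows that the derivative of $Q^*$ is
$$J\dot p=\Gamma\Big(\sum_{s'}\dot p(s'|x)\big[r(x,s')+\gamma V^*(s')\big]\Big)_{x\in\mathcal X}.$$
The inverse Fisher information per step, $\mathcal I^{-1}$, is block diagonal with blocks $(\mathrm{diag}\,p_x-p_xp_x^\top)/\mu(x)$, where $p_x=p(\cdot|x)$. Hence $J\mathcal I^{-1}J^\top=\Sigma$.

In discounted and goal-reaching problems, Assumption 1 holds for every law with the given support. By Lemma 1, $Q^*$ is the maximum of $Q^\pi$ over the finitely many proper policies that are uniform on subsets of actions. Each $Q^\pi$ is smooth in $p$. So $Q^*$ is locally Lipschitz, and hence differentiable almost everywhere.

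(c) Let $H=1/(1-\gamma)$. Expanding the square in $\sigma^2$ gives $\sigma^2\le3H-(I-P^{\pi^*})(Q^*)^2$, with an entrywise square. Thus $\Gamma\sigma^2\le3H^2$. The entries of $\Gamma$ lie in $[0,H]$, so
$$\Sigma(x,x)=\sum_y\Gamma(x,y)^2\sigma^2(y)/\mu(y)\le3H^3/\min\mu.\qquad∎$$

## F Analysis of Monotone Schedules and Non-Expansions

Both parts of Theorem 4 use two states $o,s$, two actions, and $\gamma=1$. The actions at $o$ lead to $s$ and pay nothing. The actions at $s$ terminate.

*Proof of Theorem 4(a).* Fix $d\in(0,\theta)$. Since $\sum\alpha_te^{-d\beta_t}=\infty$, we have $\beta_T\le(\log T)/d$ for infinitely many $T$. Let the actions at $s$ pay $\Delta=\min\{1,\eta d/2\}$ and $0$.

From the zero table, $Q_t(s,\cdot)=(v_t,0)$ with $0\le v_t\le\Delta$. For $t\le T$, monotonicity gives
$$V_t(s)=\frac{v_t}{1+e^{-\beta_tv_t}}\le\frac{\Delta}{1+e^{-\beta_T\Delta}}.$$
The entries of $Q_t$ and $\hat Q_T$ at $o$ obey the same bound. Along our sequence their error is at least $(\Delta/2)T^{-\eta/2}$, which eventually exceeds $T^{-\eta}$. ∎

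*Proof of Theorem 4(b).* Consider three MDPs. In MDP 0, each action at $s$ pays a fair random sign. In MDPs 1 and 2, the payments are $(2,0)$ and $(0,2)$. Run all three on the same sequence $(x_t)$, each from its own $Q^*$.

At a fixed pair of $o$, the error of $\hat Q_T$ in MDP $j$ is
$$\mathrm{err}_j=\sum_{t<T}\lambda_t\big[f_t(Q_t(s,\cdot))-V^*(s)\big].$$
The weights $\lambda_t\ge0$ depend only on $T$ and $(x_t)$, and they sum to at most one. For each fixed $k$, $\sum_{t\ge k}\lambda_t\to1$ almost surely.

In MDPs 1 and 2 the table at $s$ never moves, so the brackets are $A_t=f_t(2,0)-2$ and $B_t=f_t(0,2)-2$. In MDP 0, write $Q_t(s,\cdot)=(Z_t,Z_t')\in[-1,1]^2$. This point has distance $2-Z_t$ from $(2,0)$ and distance $2-Z_t'$ from $(0,2)$. Non-expansion gives $f_t(Z_t,Z_t')\ge\max\{A_t+Z_t,\,B_t+Z_t'\}$, and so
$$2\,\mathrm{err}_0-\mathrm{err}_1-\mathrm{err}_2\ \ge\ X:=\sum_t\lambda_t\big(Z_t+Z_t'+|A_t-B_t+Z_t-Z_t'|\big).$$

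Condition on $(x_t)$. Reversing all reward signs gives a variable $\tilde X$ with the law of $X$. By the triangle inequality, $X+\tilde X\ge2\Lambda$, where $\Lambda=\sum_t\lambda_t|Z_t-Z_t'|$. Hence $\Pr(X\ge v)\ge\frac12\Pr(\Lambda\ge v)$ for every $v$.

The difference $Z_t-Z_t'$ is a weighted sum of independent signs. Lemma 2(a) uses only the sampling. It shows that, for all large $t$, the last complete window contributes at least $e^{-16}c_1\alpha_t$ to the variance of this sum. The Paley–Zygmund inequality then gives
$$\Pr\big(|Z_t-Z_t'|\ge c'T^{-\kappa/2}\big)\ge3/16$$
for a constant $c'>0$ and all large $t\le T$.

The total weight of the times at which this event occurs lies in $[0,1]$, and its mean is at least $1/6$ for large $T$. It is therefore at least $1/12$ with probability at least $1/12$. Removing the conditioning by Fatou's lemma,
$$\liminf_T\Pr\big(X\ge c'T^{-\kappa/2}/12\big)\ge1/24.$$
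Since $\max_j|\mathrm{err}_j|\ge X/4$, one of the three MDPs satisfies the claim with $c=c'/48$. ∎
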